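\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bPhi}{{\bf \Phi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\br}{{\bf r}}
\newcommand{\bn}{{\bf n}}
\newcommand{\eps}{\varepsilon}

\title{Order-Optimal Bounds on Expansion for\\ Generalized Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) selects $N$ atoms per iteration and is usually analyzed through the restricted isometry property. For $N\ge5$ we determine, up to absolute constants, what it requires of the other standard class of sensing matrices, the adjacency matrices of lossless expanders. Let $L\ge K\ge2$, $\rho=(L-K+1)/L$ and $\eps_0=\min\{\rho^{1/2},(\rho/N)^{1/3}\}$. If all sets of at most $NL+K$ columns expand with loss at most $\eps_0/160$, then gOMP recovers every $K$-sparse signal within $L$ iterations, and the recovery is stable under noise. Conversely, whenever $30\eps_0<1$, it fails on a matrix in which sets of every size expand with loss $30\eps_0$. The critical loss for recovery in $K$ iterations is therefore of order $\min\{K^{-1/2},(NK)^{-1/3}\}$, while for any budget of at least $2K$ iterations it is of order $N^{-1/3}$. In particular, selecting many atoms is harmful: for any fixed positive loss and large $N$, the number of iterations needed is unbounded over expanders even for $2$-sparse signals. We also show that the critical loss for CoSaMP and subspace pursuit is of order $1/K$, however long they run.
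\end{abstract}

\section{Introduction}
Compressed sensing \cite{Donoho,CT} seeks a vector $\bx\in\mathbb{R}^n$ with at most $K$ nonzero entries from the measurements
\begin{equation*}
\by=\bPhi\bx ,
\end{equation*}
where $\bPhi$ is an $m\times n$ sensing matrix. Most guarantees that hold for all such $\bx$ assume the restricted isometry property (RIP). The RIP constant $\delta_s$ is the least $\delta$ for which $\norm{\bPhi\bz}_2^2$ lies between $(1-\delta)\norm{\bz}_2^2$ and $(1+\delta)\norm{\bz}_2^2$ for every $s$-sparse $\bz$.

A small RIP constant excludes the matrices that are cheapest to store and apply. A scaled $0/1$ matrix needs on the order of $\min\{K^2,n\}$ rows to have small $\delta_K$ \cite{Chandar}. For most values of $K$, an RIP matrix with the optimal number of rows must have dense columns \cite{NN}. Explicit RIP matrices have only recently reached sparsity $m^{2/3-o(1)}$ \cite{KM}. The usual alternative is the following condition.

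\begin{definition}
Let ${\bf B}$ be a $0/1$ matrix with $d$ ones in each column. For a set $S$ of columns, let $\mathcal{N}(S)$ be the set of rows having a one in some column of $S$. The matrix $\bPhi={\bf B}/\sqrt d$ is an $(s,\eps)$-expander if
\begin{equation}
|\mathcal{N}(S)|\ge(1-\eps)\,d\,|S|\qquad\text{whenever }|S|\le s .
\end{equation}
We call $s$ the order and $\eps$ the loss.
\end{definition}

For $n\ge 2s$, such matrices exist with $d=O(\eps^{-1}\log(n/s))$ and $m=O(\eps^{-2}s\log(n/s))$ \cite[Prop.~6]{BGIKS}. For fixed $a>0$ they can be constructed explicitly with $d=O((\eps^{-1}\log n\log s)^{1+1/a})$ and $m\le d^2s^{1+a}$ \cite{GUV}. The two main families of decoders are understood to very different degrees on these matrices.

\subsubsection{Convex Relaxation}
Basis pursuit minimizes $\norm{\bz}_1$ subject to $\bPhi\bz=\by$. Berinde et al.\ \cite{BGIKS} proved that it recovers all $K$-sparse signals on every $(2K,\eps)$-expander with $\eps<1/6$. For this decoder, a small constant loss can replace a small RIP constant.

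\subsubsection{Greedy Pursuits}
Orthogonal matching pursuit (OMP) selects one column per iteration and then solves a least squares problem. Its generalization gOMP \cite{WKS,LT} selects $N$ columns. Wang, Kwon and Shim \cite{WKS} proved recovery in $K$ iterations when $\delta_{NK}<\sqrt N/(\sqrt K+3\sqrt N)$. Satpathi, Das and Chakraborty \cite{SDC} obtained the conditions
\begin{equation*}
\delta_{NK}<\frac{\sqrt N}{\sqrt K+2\sqrt N}\qquad\text{or}\qquad\delta_{NK+1}<\frac{\sqrt N}{\sqrt K+\sqrt N},
\end{equation*}
and studied support recovery in terms of the signal to noise ratio (SNR). The second bound was later raised to $\sqrt{N/(K+N)}$ \cite{WZLT,CG}. Following Zhang's analysis of OMP \cite{Zhang}, Xu \cite{Xu} and Wang et al.\ \cite{WKLS} showed that $\max\{K,8K/N\}$ iterations suffice under a constant RIP bound. In these results a larger $N$ permits a larger RIP constant or fewer iterations. CoSaMP \cite{NT} and subspace pursuit (SP) \cite{DM}, which also discard columns, succeed under constant RIP bounds as well.

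The published greedy decoders for expanders, such as \cite{JXHC,IR}, replace correlation and least squares by voting or medians. Temlyakov \cite{Tem} analyzes single-atom pursuit under an $\ell_1$ incoherence condition weaker than RIP, with a logarithmic factor in the number of iterations. We know of no published analysis of gOMP in terms of expansion.

\subsection{Our contribution in this paper}
We ask the question of \cite{SDC} for expanders, and for every budget $L\ge K$ of iterations. Let $\eps^*(K,N,L)$ be the supremum of the $\eps\in[0,1]$ such that gOMP recovers all $K$-sparse signals within $L$ iterations on all $(NL+K,\eps)$-expanders. Put
\begin{equation}\label{eq:eps0}
\rho=\frac{L-K+1}{L},\qquad \eps_0=\min\Big\{\rho^{1/2},\ \Big(\frac{\rho}{N}\Big)^{1/3}\Big\}.
\end{equation}
Theorems \ref{thm:suff} and \ref{thm:nec} show that for all $N\ge5$ and $L\ge K\ge2$,
\begin{equation}\label{eq:law}
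\frac{\eps_0}{160}\ \le\ \eps^*(K,N,L)\ \le\ 30\,\eps_0 .
\end{equation}
The same holds for $N=2,3,4$ when $NL\ge6K$. The counterexamples expand at all orders, so assuming a higher order would not change \eqref{eq:law}. For $N\ge5$ there are three consequences.
\begin{itemize}
\item The critical loss for recovery in $K$ iterations has order $\min\{K^{-1/2},(NK)^{-1/3}\}$.
\item For fixed $N$ and $\eta>0$, a loss independent of $K$ gives recovery in $(1+\eta)K$ iterations.
\item No budget allows a loss of larger order than $N^{-1/3}$, even for $K=2$. The admissible loss decreases with $N$, whereas the admissible RIP constants above increase with $N$.
\end{itemize}
We also give error and SNR bounds for noisy measurements. Finally, we show that the critical loss for CoSaMP and SP has order $1/K$.

\subsection{Organization of the paper}
Section II fixes notation and recalls the algorithm. Section III proves \eqref{eq:law}, and Section IV treats noise. Section V contains the comparison with CoSaMP and SP and further discussion. Section VI concludes. The longer lemmas are proved in the appendices.

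\section{Notations and a brief review of the gOMP algorithm}
\subsection{Notations}
The columns $\bphi_1,\dots,\bphi_n$ of $\bPhi$ are called atoms, and we identify an atom with its index. We write $\bPhi_S$ for the submatrix with columns in $S$, and ${\bf P}_S$ for the orthogonal projection onto its range. Also ${\bf P}_S^\perp={\bf I}-{\bf P}_S$. The support of $\bx$ is $T$. For a matrix, $\norm{\cdot}_2$ is the spectral norm and $\norm{\cdot}_1$ is the largest absolute column sum. The correlation of atom $j$ with a residual $\br$ is $|\langle\bphi_j,\br\rangle|$. We always assume $n\ge N$.

\subsection{A brief review of the gOMP algorithm}
Table \ref{tab:gomp} states the algorithm. Ties may be broken in any way. Our guarantees and our counterexamples both hold for every choice. The norms $\norm{\br^k}_2$ are nonincreasing, and $\br^k$ is orthogonal to the atoms in $\Lambda^k$.

\begin{table}[ht]
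\caption{gOMP algorithm}\label{tab:gomp}
\centering
\begin{tabular}{l}
\hline
\textbf{Input}: $\by$, $\bPhi$, selection size $N$, number of iterations $L$\\
\textbf{Initialization}: $\Lambda^0=\emptyset$, $\bx^0={\bf 0}$, $\br^0=\by$\\
\hline
\textbf{For} $k=0,\dots,L-1$\\
\quad \textit{Identify}: choose $N$ indices $j$ with the largest $|\langle\bphi_j,\br^k\rangle|$\\
\quad \textit{Augment}: add them to $\Lambda^k$ to form $\Lambda^{k+1}$\\
\quad \textit{Estimate}: let $\bx^{k+1}$ minimize $\norm{\by-\bPhi\bz}_2$ over $\bz$ supported on $\Lambda^{k+1}$\\
\quad \textit{Update}: $\br^{k+1}=\by-\bPhi\bx^{k+1}={\bf P}^\perp_{\Lambda^{k+1}}\by$\\
\textbf{Output}: $\bx^L$\\
\hline
\end{tabular}
\end{table}

\section{Analysis of gOMP}
We use two properties of expanders. The first is an upper isometry bound for small sets.

\begin{lemma}\label{lem:upper}
If $\bPhi$ is an $(s,\eps)$-expander with $s\ge2$, then $\norm{\bPhi_J^T\bPhi_J-{\bf I}}_2\le2\eps(|J|-1)$ for every nonempty $J$.
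\end{lemma}
\begin{proof}
Two columns share at most $2\eps d$ rows, so their inner product lies in $[0,2\eps]$. Apply Gershgorin's theorem.
\end{proof}

The second replaces the lower RIP bound. Each coordinate receives its own constant, and the total excess of these constants over a fixed baseline is of order $\eps^2s$.

\begin{lemma}\label{lem:lower}
Let $\bPhi$ be an $(s,\eps)$-expander with $\eps<1/2$, and put $\eps'=\eps/(1-2\eps)$. For each $S$ with $|S|\le s$ there are numbers $b_i\ge0$ $(i\in S)$ with $\sum_ib_i\le\eps'^2s$ such that every $\bz$ supported on $S$ satisfies
\begin{equation}\label{eq:weighted}
\sum_{i\in S}\frac{z_i^2}{\omega_i}\le\norm{\bPhi\bz}_2^2,\qquad\text{where }\ \omega_i=\frac{21}{20}\cdot\frac{1+20b_i}{1-\eps}.
\end{equation}
Moreover, every such $\bz$ satisfies
\begin{equation}\label{eq:norms}
\norm{\bz}_2\le\frac{1+\eps'\sqrt s}{\sqrt{1-\eps}}\norm{\bPhi\bz}_2,\qquad
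\norm{\bz}_1\le\frac{(1+\eps')\sqrt s}{\sqrt{1-\eps}}\norm{\bPhi\bz}_2 .
\end{equation}
\end{lemma}
\textit{Proof:} See Appendix \ref{app:lower}.

\begin{theorem}\label{thm:suff}
Let $N\ge2$ and $L\ge K\ge1$, and assume that $N\ge5$ or $NL\ge6K$. Let $\bPhi$ be an $(s,\eps)$-expander with $s=NL+K$ and $0<\eps\le\eps_0/160$. Then gOMP recovers every $K$-sparse $\bx$ from $\by=\bPhi\bx$ within $L$ iterations.
\end{theorem}

\begin{proof}
For use in Section IV we allow a noise term, $\by=\bPhi\bx+\bn$, and prove
\begin{equation}\label{eq:resid}
\norm{\br^L}_2\le41\norm{\bn}_2 .
\end{equation}
When $\bn={\bf 0}$, this gives $\bPhi(\bx-\bx^L)={\bf 0}$. Since $|T\cup\Lambda^L|\le s$, \eqref{eq:norms} then gives $\bx^L=\bx$.

An iteration may select no correct atom, so we cannot argue one iteration at a time as in \cite{WKS,SDC}. The next lemma balances such iterations against those that select several correct atoms. It applies to any matrix.

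\begin{lemma}\label{lem:count}
Run $L$ iterations of gOMP on $\by=\bPhi\bx+\bn$. Suppose that $\br^L\ne{\bf 0}$ and $\norm{\bn}_2\le\eta\norm{\br^L}_2$, where $0\le\eta<1$. Let $1\le P\le N$ be an integer, and let $\lambda>0$ and $\omega_i>0$ $(i\in T)$ satisfy
\begin{itemize}
\item[(a)] $\norm{\bPhi_J}_2^2\le\lambda$ whenever $|J|=P$;
\item[(b)] $\sum_{i\in T}z_i^2/\omega_i\le\norm{\bPhi\bz}_2^2$ whenever $\bz$ is supported on $T\cup\Lambda^L$.
\end{itemize}
Put $\kappa_i=\lambda\omega_i(1+\eta)^2/(1-\eta)^2$. Then
\begin{equation}\label{eq:count}
P(L+1)\le\sum_{i\in T}f_i,\qquad\text{where }\
f_i=\begin{cases}\max\{P,4\kappa_i\},&\kappa_i\le3/2,\\ P+4\kappa_i,&\kappa_i>3/2.\end{cases}
\end{equation}
\end{lemma}
\textit{Proof:} See Appendix \ref{app:count}.

\smallskip
Suppose that \eqref{eq:resid} fails. We apply Lemma \ref{lem:count} with
\begin{equation*}
\eta=\frac1{41},\qquad\lambda=\frac{21}{20},\qquad P=\min\Big\{N,\ \Big\lfloor\frac1{40\eps}\Big\rfloor+1\Big\}.
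\end{equation*}
Lemma \ref{lem:upper} gives (a), and Lemma \ref{lem:lower} with $S=T\cup\Lambda^L$ gives (b). Since $\eps\le1/160$, we have
\begin{equation*}
P\ge\min\{N,5\},\qquad \frac NP\le\max\{1,40\eps N\},\qquad \eps'\le\frac{80}{79}\,\eps .
\end{equation*}
Put $p_i=25b_i$. Then
\begin{equation*}
\kappa_i=\frac{(21/20)^4}{1-\eps}(1+20b_i)\le\frac54+p_i,\qquad\sum_ip_i\le26\eps^2s .
\end{equation*}
In particular, $\kappa_i>3/2$ forces $p_i>1/4$.

Let $N\ge5$. Then $P\ge5$, and both cases of \eqref{eq:count} give $f_i\le P+24p_i$. Hence $P(L+1-K)\le624\eps^2s$. As $s\le6NL/5$, we obtain
\begin{equation}\label{eq:rho}
\rho\le750\,\eps^2\frac NP\le\max\{750\,\eps^2,\ 30000\,\eps^3N\}.
\end{equation}
Both terms on the right are smaller than $\rho$, because $\eps\le\eps_0/160$. This is a contradiction.

Let $N\le4$ and $NL\ge6K$. Then $P=N$, $f_i\le5+20p_i$ and $s\le7NL/6$. Therefore
\begin{equation*}
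N(L+1)\le5K+520\eps^2s\le\Big(\frac56+\frac1{40}\Big)NL ,
\end{equation*}
which is again a contradiction.
\end{proof}

\begin{corollary}\label{cor:matrices}
Fix $N\ge5$, $\eta\in(0,1]$ and $a>0$, and let $n\ge(4N+2)K$. Then gOMP recovers all $K$-sparse signals within $(1+\eta)K$ iterations on
\begin{itemize}
\item some scaled $0/1$ matrix with $O(K\log(n/K))$ rows and $O(\log(n/K))$ ones per column;
\item an explicit scaled $0/1$ matrix with $O(K^{1+a}\log^{4+4/a}n)$ rows.
\end{itemize}
The implied constants depend only on $N$, $\eta$ and $a$.
\end{corollary}
\begin{proof}
For $L=\lfloor(1+\eta)K\rfloor$ we have $\rho\ge\eta/2$, so Theorem \ref{thm:suff} admits a loss depending only on $N$ and $\eta$. Use the expanders quoted after Definition 1.
\end{proof}

The next theorem shows that Theorem \ref{thm:suff} has the correct dependence on all three parameters.

\begin{theorem}\label{thm:nec}
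Let $N\ge2$, $L\ge K\ge2$ and $30\eps_0<1$. There are a matrix $\bPhi$, which is an $(s,30\eps_0)$-expander for every $s$, and a $K$-sparse $\bx$ such that every run of gOMP on $\by=\bPhi\bx$ has $T\not\subset\Lambda^L$.
\end{theorem}

\begin{proof}
We describe matrices by \emph{designs}. A design consists of finitely many atoms and finitely many blocks. Block $B$ has a rational size $\tau_B>0$. Atom $j$ has a rational density $q_{jB}\in[0,1]$ on $B$, subject to $\sum_B\tau_Bq_{jB}\le1$. Densities that are not mentioned are zero. Each block has at most one atom as its \emph{owner}. The loss of atom $j$ is the sum of $\tau_Bq_{jB}$ over the blocks that $j$ does not own.

\begin{lemma}\label{lem:design}
If all atoms of a design have loss at most $\eps$, then there is a matrix $\bPhi$, which is an $(s,\eps)$-expander for every $s$, such that for all $j$ and $\bz$,
\begin{equation}\label{eq:gram}
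\langle\bphi_j,\bPhi\bz\rangle=\pi_jz_j+\sum_B\tau_Bq_{jB}v_B,\qquad\text{where }\
v_B=\sum_iq_{iB}z_i,\quad\pi_j=1-\sum_B\tau_Bq_{jB}^2 .
\end{equation}
\end{lemma}

The first $K-1$ iterations will be used to load a prescribed set of wrong atoms.

\begin{lemma}\label{lem:load}
Let $N,K\ge2$. Consider a design whose atoms are linearly independent and have losses smaller than $\eps<1$. Let $*$ be an atom, and let $\Lambda_0$ be a set of at most $(N-1)(K-1)$ other atoms, none of which owns a block. Start gOMP from the set $\Lambda_0$ and the residual ${\bf P}^\perp_{\Lambda_0}\bphi_*$, and suppose that no run selects $*$ in its first $F$ iterations. Then there are a matrix, which is an $(s,\eps)$-expander for every $s$, and a $K$-sparse signal for which every run of gOMP from the empty set has $T\not\subset\Lambda^{K-1+F}$.
\end{lemma}
\textit{Proofs:} See Appendix \ref{app:design}.

\smallskip
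Put $F=L-K+1=\rho L$. It remains to give designs that satisfy the hypotheses of Lemma \ref{lem:load} with $\eps=30\eps_0$. For $\rho\le1/2$, the number of atoms that may be loaded is
\begin{equation}\label{eq:budget}
(N-1)(K-1)\ge\frac N2(1-\rho)L\ge\frac{NF}{4\rho}.
\end{equation}

In each design below, atom $*$ owns a block $A$ of size $1$ and has density $1$ on it. Every atom either has $\pi_j>0$, or is the only atom with $\pi_j=0$ that meets some block. By \eqref{eq:gram}, $\norm{\bPhi\bz}_2^2=\sum_j\pi_jz_j^2+\sum_B\tau_Bv_B^2$, so the atoms are linearly independent.

Let $*\notin\Lambda$, and write $\br={\bf P}_\Lambda^\perp\bphi_*=\bPhi\bz$, with $\bz$ supported on $\Lambda\cup\{*\}$. By \eqref{eq:gram}, the correlation of $*$ is
\begin{equation*}
v_A=\langle\bphi_*,\br\rangle=\norm{\br}_2^2>0 .
\end{equation*}
We will show that in each of $F$ iterations at least $N$ atoms have correlation larger than $v_A$.

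\smallskip
\emph{A gadget.} A gadget consists of a block $V$ of size $\tau$, of $M$ \emph{covering} atoms with density $\alpha$ on $A$ and $\alpha/2$ on $V$, and of some \emph{decoys} with density $1$ on $V$. No other atom meets $V$.

Suppose that $\Lambda$ contains all covering atoms of a gadget and none of its decoys. Put $\pi=1-\alpha^2-\tau\alpha^2/4$. Orthogonality to $\br$ shows that all covering atoms have the same coefficient $z$, and that
\begin{equation*}
\pi z+\alpha v_A+\frac{\tau\alpha}2v_V=0,\qquad v_V=\frac{M\alpha}2z .
\end{equation*}
Each decoy of the gadget therefore has correlation
\begin{equation}\label{eq:decoy}
\tau|v_V|=\frac{2v_A}{1+4\pi/(M\tau\alpha^2)} .
\end{equation}
This exceeds $v_A$ if $M\tau\alpha^2\ge4$, whatever has been selected from other gadgets.

\smallskip
\emph{Case 1: $\eps_0=\rho^{1/2}$.} Here $\rho<1/900$. Let $h=\lfloor1/(2\eps_0)\rfloor$, so that $h\ge1/(4\eps_0)$. Take $NF$ gadgets with $\tau=1$, $\alpha=2/h$ and $M=h^2$. Each has a single decoy, which owns its block. The covering atoms have loss $3/h\le12\eps_0$, and the other atoms have loss $0$. Let $\Lambda_0$ consist of all covering atoms. Their number is $NFh^2\le NF/(4\rho)$, which \eqref{eq:budget} allows.

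At least $N$ decoys remain unselected before each of the first $F$ iterations. By \eqref{eq:decoy}, all of them have correlation larger than $v_A$.

\smallskip
\emph{Case 2: $\eps_0=(\rho/N)^{1/3}$ and $\rho\le1/2$.} Let $M=\lfloor N/(4\rho)\rfloor$, so that $M\ge1/(5\eps_0^3)$. Choose distinct rationals $\alpha_1,\dots,\alpha_F\in[3\eps_0,4\eps_0]$. Take $F$ gadgets, each with $M$ covering atoms and $N$ decoys, where gadget $j$ has $\tau=\alpha=\alpha_j$. All losses are at most $8\eps_0$. Let $\Lambda_0$ consist of the $FM$ covering atoms, which \eqref{eq:budget} again allows.

We have $M\alpha_j^3\ge27/5>4$. For $\tau=\alpha$, the factor multiplying $v_A$ in \eqref{eq:decoy} is strictly increasing in $\alpha$. Each of the first $F$ iterations therefore selects exactly the $N$ decoys of the unused gadget with the largest $\alpha_j$.

\smallskip
\emph{Case 3: $\eps_0=(\rho/N)^{1/3}$ and $\rho>1/2$.} Now $F$ may be arbitrarily large compared with $K$. We let part of each batch of decoys serve as covering atoms for the next batch.

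We have $N^{-1/3}<1.26\,\eps_0<0.042$. Choose a rational $\alpha\in[6N^{-1/3},7N^{-1/3}]$, and put $\beta=\alpha/8$ and $M=\lfloor N/3\rfloor$. Then
\begin{equation*}
\alpha<0.3,\qquad\beta<0.04,\qquad M\ge0.3N,\qquad\alpha\beta^2M\ge1 .
\end{equation*}
Take blocks $V_1,\dots,V_{F+1}$ of size $\alpha$. Take disjoint sets $W_1,\dots,W_F$ of $N$ atoms each, subsets $C_j\subset W_j$ of size $M$, and a further set $C_0$ of $M$ atoms. The densities are as follows.
\begin{itemize}
\item For $1\le j\le F$, each atom of $W_j$ has density $1$ on $V_j$.
\item For $0\le j\le F$, each atom of $C_j$ has density $\alpha$ on $A$ and density $\beta$ on $V_{j+1}$.
\end{itemize}
All losses are below $3\alpha<27\eps_0$. Let $\Lambda_0=C_0$, which is allowed because $M\le N-1$. We claim that for $0\le k<F$ and $\Lambda=C_0\cup W_1\cup\dots\cup W_k$, the next iteration selects $W_{k+1}$.

Put $u_0=0$ and $u_j=-v_{V_j}/v_A$ for $j\ge1$. Define
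\begin{equation*}
\chi_0=\frac{\alpha M}{1-\alpha^2-\alpha\beta^2},\qquad
\chi_j=\chi=\frac{\alpha M}{1-\alpha-\alpha^2-\alpha\beta^2}\quad(j\ge1),\qquad
\chi'=\frac{\alpha(N-M)}{1-\alpha}.
\end{equation*}
These satisfy $\alpha M\le\chi_0\le\chi\le2\alpha M\le\chi'$.

By \eqref{eq:gram} and orthogonality, for $0\le j\le k$ the coefficients of $\bz$ on $C_j$ sum to $-v_A\chi_j(1-u_j-\beta u_{j+1})$. For $1\le j\le k$, those on $W_j\setminus C_j$ sum to $v_A\chi'u_j$. Substitution in the definition of $v_{V_j}$ gives
\begin{align}
(1+\chi')u_j&=\chi(1-u_j-\beta u_{j+1})+\beta\chi_{j-1}(1-u_{j-1}-\beta u_j),\qquad1\le j\le k,\label{eq:chain}\\
u_{k+1}&=\beta\chi_k(1-u_k-\beta u_{k+1}).\nonumber
\end{align}
The second equation is equivalent to
\begin{equation}\label{eq:end}
\beta u_{k+1}=\theta(1-u_k),\qquad\text{where }\ \theta=\frac{\beta^2\chi_k}{1+\beta^2\chi_k}\in[\tfrac12,1).
\end{equation}

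Let $U=\max_{0\le j\le k}|u_j|$. For $1\le j<k$, equation \eqref{eq:chain} reads
\begin{equation*}
(1+\chi'+\chi+\beta^2\chi_{j-1})u_j=\chi(1-\beta u_{j+1})+\beta\chi_{j-1}(1-u_{j-1}).
\end{equation*}
For $j=k\ge1$, after use of \eqref{eq:end}, it reads
\begin{equation*}
\big(1+\chi'+(1-\theta)\chi+\beta^2\chi_{k-1}\big)u_k=(1-\theta)\chi+\beta\chi_{k-1}(1-u_{k-1}).
\end{equation*}
Since $\chi_{j-1}\le\chi\le\chi'$, both equations give $|u_j|\le\frac12+\beta(1+U)$. Hence $U\le(\frac12+\beta)/(1-\beta)<0.6$. By \eqref{eq:end},
\begin{equation*}
\alpha u_{k+1}=8\theta(1-u_k)>1.6 .
\end{equation*}

The blocks $V_j$ with $j>k+1$ have $v_{V_j}=0$. Every atom of $W_{k+1}$ thus has correlation at least $\alpha(u_{k+1}-1)v_A>1.3\,v_A$. Atoms of later batches have correlation at most $\alpha v_A$. This proves the claim, and Lemma \ref{lem:load} completes the proof in all three cases.
\end{proof}

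\section{Analysis in presence of noise}
Let $\by=\bPhi\bx+\bn$, where $\bx$ is $K$-sparse and $\bn$ is arbitrary. Stable recovery needs no more expansion and no more iterations than Theorem \ref{thm:suff}.

\begin{theorem}\label{thm:noise}
Under the hypotheses of Theorem \ref{thm:suff} on $K$, $N$, $L$ and $\bPhi$,
\begin{equation*}
\norm{\bx-\bx^L}_2\le43\,(1+\eps\sqrt s)\norm{\bn}_2,\qquad\norm{\bx-\bx^L}_1\le43\sqrt s\,\norm{\bn}_2 .
\end{equation*}
\end{theorem}
\begin{proof}
By \eqref{eq:resid}, $\norm{\bPhi(\bx-\bx^L)}_2=\norm{\br^L-\bn}_2\le42\norm{\bn}_2$. Apply \eqref{eq:norms} on $T\cup\Lambda^L$, and note that $42\cdot\frac{80}{79}\cdot\sqrt{160/159}<43$.
\end{proof}

As in \cite{SDC}, support recovery can be stated in terms of the SNR and the dynamic range of the signal.

\begin{theorem}\label{thm:snr}
Assume in addition that $|T|=K$, that $\max_{i\in T}|x_i|\le\gamma\min_{i\in T}|x_i|$, and that
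\begin{equation*}
\frac{\norm{\bPhi\bx}_2}{\norm{\bn}_2}>86\,\gamma\,(1+\eps\sqrt s)\sqrt{K(1+2\eps K)} .
\end{equation*}
Then the $K$ entries of $\bx^L$ that are largest in magnitude are indexed by $T$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:upper} gives $\norm{\bPhi\bx}_2\le\gamma\sqrt{K(1+2\eps K)}\,\min_{i\in T}|x_i|$. With Theorem \ref{thm:noise}, this yields $\min_{i\in T}|x_i|>2\norm{\bx-\bx^L}_\infty$.
\end{proof}

We do not claim that this SNR condition is optimal.

\section{Discussion}
Under a small RIP constant, gOMP, CoSaMP and SP have guarantees of the same kind. Expanders separate them.

With sparsity parameter $K'$, CoSaMP and SP start from the zero estimate. In each iteration they join the current support with the most correlated atoms, $2K'$ of them for CoSaMP and $K'$ for SP. They solve the least squares problem on this union and keep the $K'$ largest coefficients. SP then refits the coefficients on the atoms it has kept.

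\begin{theorem}\label{thm:prune}
Let $K'\ge K>20$. There are a matrix, which is an $(s,20/K)$-expander for every $s$, and a $K$-sparse signal for which neither CoSaMP nor SP, run with parameter $K'$ on noiseless measurements, ever selects a correct atom.
\end{theorem}
\textit{Proof:} See Appendix \ref{app:prune}.

\smallskip
If $\eps\le1/(80K)$, then Lemma \ref{lem:upper} gives $\delta_{4K}<0.1$, and both algorithms converge to $\bx$ with $K'=K$ \cite{NT,DM}. Their critical loss therefore has order $1/K$, which is the bound already given by the expansion of pairs of columns. Table \ref{tab:sum} collects the results.

\begin{table}[ht]
\caption{Order of the critical loss for recovery of all $K$-sparse signals, $K\ge2$}\label{tab:sum}
\centering
\begin{tabular}{lll}
\hline
Decoder & Iterations & Critical loss\\
\hline
Basis pursuit \cite{BGIKS} & -- & constant\\
gOMP, $N\ge5$ & $K$ & $\min\{K^{-1/2},(NK)^{-1/3}\}$\\
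gOMP, $N\ge5$ & any $L\ge2K$ & $N^{-1/3}$\\
CoSaMP, SP & unlimited & $K^{-1}$\\
\hline
\end{tabular}
\end{table}

The two exponents in \eqref{eq:law} have different sources. The square root comes from the total excess $\eps^2s$ in Lemma \ref{lem:lower}: selected wrong atoms can shield the remaining correct ones. The cube root comes from redundancy within a batch. All $N$ atoms add to the shielding, but only about $1/\eps$ of them need be nearly orthogonal. Indeed, if $N\ge5$ and one also assumes $\delta_N\le1/20$, then $P=N$ is admissible in \eqref{eq:rho}, and $\eps\le\rho^{1/2}/160$ suffices.

The matrices of Theorems \ref{thm:nec} and \ref{thm:prune} have more rows than columns, but for any fixed order $s$ they can be made as flat as desired. Form a block diagonal matrix with a very flat expander of the same order and loss, repeating rows so that the column degrees agree. The new atoms are orthogonal to every residual, whereas all atoms selected in our examples have positive correlation. The runs are therefore unchanged.

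The negative results concern the worst expander with a given loss. They do not assert failure on a typical random sparse matrix. Also, for $N\in\{2,3,4\}$ and $K\le L<6K/N$ we prove only the upper bound in \eqref{eq:law}, and the order of $\eps^*$ remains open there. Some restriction on $N$ is needed. On the example of Theorem \ref{thm:prune} the first choice of OMP is wrong, so $\eps^*(K,1,K)\le20/K$ for $K>20$.

\section{Conclusions}
For $N\ge5$ and $L\ge K\ge2$, the largest expansion loss that guarantees recovery by gOMP in $L$ iterations has order $\min\{\rho^{1/2},(\rho/N)^{1/3}\}$, where $\rho=(L-K+1)/L$. For fixed $N\ge5$, the unmodified algorithm thus works on sparse binary matrices with $O(K\log(n/K))$ rows, using only slightly more than $K$ iterations. No fixed loss suffices for all $N$. For CoSaMP and SP, no fixed loss suffices for all $K$.

\appendices
\numberwithin{equation}{section}

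\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}
We first distribute the rows among the atoms of $S$. Matchings of this kind are a standard tool for expander codes; see, for example, \cite{FMSSW}.

Form a network with an arc of capacity $(1-\eps)d$ from a source to each $i\in S$, an arc of infinite capacity from $i$ to each row in $\mathcal{N}(\{i\})$, and an arc of capacity $1$ from each row to a sink. A finite cut that has $S'\subset S$ on the source side has capacity at least
\begin{equation*}
(1-\eps)d\,|S\setminus S'|+|\mathcal{N}(S')|\ge(1-\eps)d\,|S| .
\end{equation*}
By the max-flow min-cut theorem there are $\xi_{ia}\ge0$, vanishing unless $a\in\mathcal{N}(\{i\})$, with
\begin{equation*}
\sum_a\xi_{ia}=(1-\eps)d,\qquad\sum_{i\in S}\xi_{ia}\le1 .
\end{equation*}

Define ${\bf U}$ by $U_{ia}=\xi_{ia}/((1-\eps)\sqrt d)$. Its row sums equal $\sqrt d$, and its column sums are at most $1/((1-\eps)\sqrt d)$. Hence $\norm{{\bf U}}_2^2\le1/(1-\eps)$.

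The matrix ${\bf U}\bPhi_S$ is nonnegative, has unit diagonal, and has column sums at most $1/(1-\eps)$. Thus $\norm{{\bf U}\bPhi_S-{\bf I}}_1\le\eps/(1-\eps)<1$. By the Neumann series, $({\bf U}\bPhi_S)^{-1}={\bf I}+{\bf H}$ with $\norm{{\bf H}}_1\le\eps'$. For $\bz$ supported on $S$ we obtain
\begin{equation}\label{eq:inverse}
\bz_S=({\bf I}+{\bf H}){\bf U}\bPhi\bz .
\end{equation}
The Frobenius norm of ${\bf H}$ is at most $\eps'\sqrt s$, and ${\bf U}\bPhi\bz$ has at most $s$ entries. Both bounds in \eqref{eq:norms} follow.

Put $b_i=\eps'\sum_j|H_{ij}|$, so that $\sum_ib_i\le\eps'^2s$. For ${\bf c}\in\mathbb{R}^S$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\norm{{\bf H}^T{\bf c}}_2^2\le\sum_j\Big(\sum_i|H_{ij}|\Big)\Big(\sum_i|H_{ij}|c_i^2\Big)\le\sum_ib_ic_i^2 .
\end{equation*}
Consequently,
\begin{equation*}
\norm{{\bf U}^T({\bf I}+{\bf H})^T{\bf c}}_2^2\le\frac1{1-\eps}\Big(\frac{21}{20}\norm{{\bf c}}_2^2+21\norm{{\bf H}^T{\bf c}}_2^2\Big)\le\sum_i\omega_ic_i^2 .
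\end{equation*}
By \eqref{eq:inverse}, $\langle{\bf c},\bz_S\rangle^2\le\norm{\bPhi\bz}_2^2\sum_i\omega_ic_i^2$. The choice $c_i=z_i/\omega_i$ proves \eqref{eq:weighted}. \hfill$\square$

\section{Proof of Lemma \ref{lem:count}}\label{app:count}
As in \cite{Zhang,Xu,WKLS}, we start from the decrease of the residual energy in one iteration. We then use a potential function in place of their decomposition of the signal by magnitude.

For $0\le k\le L$ put $\Gamma^k=T\setminus\Lambda^k$, and define
\begin{equation*}
a_i=\frac{\sqrt\lambda\,|x_i|}{1-\eta},\quad g_j^k=\frac{|\langle\bphi_j,\br^k\rangle|}{\sqrt\lambda},\quad
R_k=\norm{\br^k}_2^2,\quad X_k=\sum_{i\in\Gamma^k}a_i,\quad Y_k=\sum_{i\in\Gamma^k}\frac{a_i^2}{\kappa_i}.
\end{equation*}
We have $R_k>0$ and $\norm{\bn}_2\le\eta\norm{\br^k}_2$. The vector $\bz=\bx-\bx^k$ agrees with $\bx$ on $\Gamma^k$ and satisfies $\bPhi\bz=\br^k-\bn$. Therefore
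\begin{equation*}
(1-\eta)R_k\le\langle\br^k,\bPhi\bz\rangle=\sum_{i\in\Gamma^k}x_i\langle\bphi_i,\br^k\rangle,\qquad\norm{\bPhi\bz}_2^2\le(1+\eta)^2R_k .
\end{equation*}
Together with (b), this gives
\begin{equation}\label{eq:B1}
Y_k\le R_k\le\sum_{i\in\Gamma^k}a_ig_i^k .
\end{equation}
In particular $\Gamma^k\ne\emptyset$.

For $k<L$, let $J$ consist of $P$ atoms of largest correlation among those selected from $\br^k$. Since $J\subset\Lambda^{k+1}$, condition (a) gives
\begin{equation}\label{eq:B2}
R_k-R_{k+1}\ge\norm{{\bf P}_J\br^k}_2^2\ge\sum_{j\in J}(g_j^k)^2 .
\end{equation}

Define the potentials
\begin{equation*}
\Psi_k=\frac{4X_k^2}{R_k+Y_k}=\max_{w\in\mathbb{R}}\big\{4wX_k-w^2(R_k+Y_k)\big\},\qquad\widetilde\Psi_k=\max\{\Psi_k,7P\}.
\end{equation*}
Fix $k<L$, and let $D=\Gamma^k\setminus\Gamma^{k+1}$ be the set of newly selected correct atoms. We claim that
\begin{equation}\label{eq:step}
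\widetilde\Psi_{k+1}-\widetilde\Psi_k\ge P-\sum_{i\in D}f_i .
\end{equation}

Let $w=2X_k/(R_k+Y_k)$ be the maximizer for $\Psi_k$. Put
\begin{equation*}
\mu=\min_{j\in J}g_j^k,\qquad\nu=w\mu,\qquad u_i=wa_i,\qquad t_i=\max\{wg_i^k-\nu,\,0\}.
\end{equation*}
Only atoms of $J$ can have $t_i>0$, and $J\cap\Gamma^k\subset D$. Using the same $w$ as a trial value for $\Psi_{k+1}$, and then \eqref{eq:B2}, we get
\begin{equation}\label{eq:B4}
\Psi_{k+1}-\Psi_k\ge P\nu^2+\sum_{i\in D}\Big(2\nu t_i+t_i^2-4u_i+\frac{u_i^2}{\kappa_i}\Big)\ge P\nu^2-4\sum_{i\in D}\kappa_i .
\end{equation}
Next, $\sum_{i\in\Gamma^k}u_i=\Psi_k/2=w^2(R_k+Y_k)/2\le w^2R_k$. The right-hand inequality of \eqref{eq:B1} bounds $w^2R_k$ by $\sum_{i\in\Gamma^k}u_i(\nu+t_i)$. Hence
\begin{equation}\label{eq:B5}
\sum_{i\in D}u_it_i\ge(1-\nu)\frac{\Psi_k}2 .
\end{equation}
We verify \eqref{eq:step} in four cases, recalling that $f_i\ge\max\{P,4\kappa_i\}$.

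\emph{(i) $D=\emptyset$.} By \eqref{eq:B5}, $\nu\ge1$, so $\Psi_{k+1}\ge\Psi_k+P$. Also \eqref{eq:B1} gives $R_k\le\mu X_k$, and then \eqref{eq:B2} gives
\begin{equation*}
R_{k+1}\le\mu X_k-P\mu^2\le\frac{X_k^2}{4P}.
\end{equation*}
Since $X_{k+1}=X_k$ and $Y_{k+1}\le R_{k+1}$, it follows that $\Psi_{k+1}\ge8P$. Thus $\widetilde\Psi_{k+1}\ge\widetilde\Psi_k+P$.

\emph{(ii) $D\ne\emptyset$ and $\Psi_k\le7P$.} The left side of \eqref{eq:step} is nonnegative, and the right side is not positive.

In the remaining cases $\Psi_k>7P$, so $\widetilde\Psi_{k+1}-\widetilde\Psi_k\ge\Psi_{k+1}-\Psi_k$.

\emph{(iii) $\nu\ge1$, or $\kappa_i>3/2$ for some $i\in D$.} The claim follows from the last bound in \eqref{eq:B4}. In the second alternative we use the additional term $P$ in $f_i$.

\emph{(iv) $\nu<1$, and $\kappa_i\le3/2$ for all $i\in D$.} By \eqref{eq:B5}, $\frac47\sum_{i\in D}u_it_i\ge2P(1-\nu)$. Combining this with the first bound in \eqref{eq:B4} gives
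\begin{equation*}
\Psi_{k+1}-\Psi_k\ge P+P(1-\nu)^2+\sum_{i\in D}\Big(2\nu t_i+t_i^2-4\Big(1+\frac{t_i}7\Big)u_i+\frac{u_i^2}{\kappa_i}\Big).
\end{equation*}
Minimizing over $u_i$, and using $\kappa_i\le3/2$, we bound the $i$th summand below by
\begin{align*}
2\nu t_i+t_i^2-4\kappa_i\Big(1+\frac{t_i}7\Big)^2
&\ge-4\kappa_i+\frac{43}{49}t_i^2-\Big(\frac{12}7-2\nu\Big)t_i\\
&\ge-4\kappa_i+\Big(\frac{6t_i}7\Big)^2-2(1-\nu)\frac{6t_i}7 .
\end{align*}
The last expression equals $-4\kappa_i$ if $t_i=0$, and it is always at least $-4\kappa_i-(1-\nu)^2$. At most $P$ of the $t_i$ are positive. Hence $\Psi_{k+1}-\Psi_k\ge P-4\sum_{i\in D}\kappa_i$, which completes the proof of \eqref{eq:step}.

Summing \eqref{eq:step} over $k<L$ yields
\begin{equation*}
PL-\sum_{i\in T\setminus\Gamma^L}f_i\le\widetilde\Psi_L-\widetilde\Psi_0\le\max\{\Psi_L-7P,\,0\}.
\end{equation*}
By \eqref{eq:B1} and the Cauchy--Schwarz inequality, $\Psi_L\le2X_L^2/Y_L\le2\sum_{i\in\Gamma^L}\kappa_i\le\sum_{i\in\Gamma^L}f_i$. The last sum is also at least $P$, because $\Gamma^L\ne\emptyset$. The maximum above is therefore at most $\sum_{i\in\Gamma^L}f_i-P$, and \eqref{eq:count} follows. \hfill$\square$

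\section{Proofs of Lemmas \ref{lem:design} and \ref{lem:load}}\label{app:design}
\emph{Lemma \ref{lem:design}.} For each block $B$ and each nonempty set $J$ of atoms, create
\begin{equation*}
d\,\tau_B\prod_{j\in J}q_{jB}\prod_{j\notin J}(1-q_{jB})
\end{equation*}
rows whose ones lie exactly in the columns $J$. For each atom $j$, create $d(1-\sum_B\tau_Bq_{jB})$ private rows, each with a single one in column $j$. Choose $d$ so that all these numbers are integers.

Atom $j$ meets $d\tau_Bq_{jB}$ rows of block $B$, and so it has $d$ ones in all. Distinct atoms $i$ and $j$ share $d\tau_Bq_{iB}q_{jB}$ rows of $B$. This gives \eqref{eq:gram}.

Assign to each atom its private rows and the rows that it meets in the blocks it owns. These sets of rows are disjoint, and each has at least $(1-\eps)d$ elements. This proves expansion at every order. \hfill$\square$

\smallskip
\emph{Lemma \ref{lem:load}.} Enlarge $\Lambda_0$ to exactly $(N-1)(K-1)$ atoms by adding atoms that meet no block. They are orthogonal to all other atoms and do not affect the hypothesis. Divide $\Lambda_0$ into groups $G_1,\dots,G_{K-1}$ of $N-1$ atoms each.

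For each $t$, add an atom $\ell_t$ and a block of rational size $\zeta>0$. Give $\ell_t$ and the atoms of $G_t$ density $1$ on this block. For small $\zeta$ this is a design with all losses below $\eps$. We realize it by Lemma \ref{lem:design}.

As $\zeta\to0$, its Gram matrix tends to that of the original design together with $K-1$ further orthonormal atoms. The limit is invertible. For each $\Lambda\supset\Lambda_0$ consisting of original atoms other than $*$, project $\bphi_*$ away from $\Lambda\cup\{\ell_1,\dots,\ell_{K-1}\}$. The resulting correlations converge to those of the original design for $\Lambda$, and the atoms $\ell_t$ have correlation zero.

There are finitely many such $\Lambda$. We may therefore fix $\zeta$ so small that every strict inequality between limiting correlations is preserved. Atom $*$ has positive correlation, so an atom of correlation zero cannot be selected unless $*$ is selected too. By induction on the iterations, the first $F$ iterations of any run on $\bphi_*$ started from $\Lambda_0\cup\{\ell_1,\dots,\ell_{K-1}\}$ form an admissible run for the original design. They do not select $*$.

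Now take $x_*=1$ and $x_{\ell_t}=Q^{K-t}$ for $1\le t\le K-1$, with all other entries zero. Suppose that the first $t-1$ iterations have selected $\{\ell_1\}\cup G_1,\dots,\{\ell_{t-1}\}\cup G_{t-1}$. The atoms $\ell_t,\dots,\ell_{K-1}$ are orthogonal to all of these. Hence $Q^{t-K}\br^{t-1}\to\bphi_{\ell_t}$ as $Q\to\infty$.

The vector $\bphi_{\ell_t}$ has positive correlation with the $N$ atoms of $\{\ell_t\}\cup G_t$, and zero correlation with all others. For large $Q$, iteration $t$ therefore selects exactly this set, for every $t\le K-1$. From then on the residuals are projections of $\bphi_*$ alone, and the next $F$ iterations miss $*$. \hfill$\square$

\section{Proof of Theorem \ref{thm:prune}}\label{app:prune}
Take two blocks, of sizes $\tau_1=20/K$ and $\tau_2=15/K$. The set $T$ consists of $K$ atoms with density $1/4$ on both. For $a=1,2$, a set $G_a$ of $2K'$ further atoms has density $1$ on block $a$. All losses are at most $20/K$. Realize this design by Lemma \ref{lem:design}, and let $\bx$ be the indicator vector of $T$.

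For an estimate $\hat\bx$ supported on $G_1\cup G_2$, put
\begin{equation*}
c_a=\tau_a\Big(\frac K4-\sum_{j\in G_a}\hat x_j\Big).
\end{equation*}
By \eqref{eq:gram}, an atom $j\in G_a$ has correlation $|c_a-(1-\tau_a)\hat x_j|$ with $\by-\bPhi\hat\bx$. A correct atom has correlation at most $1+(|c_1|+|c_2|)/4$.

The sets $G_1$ and $G_2$ are orthogonal to each other. A least squares fit on $n_1$ atoms of $G_1$ and $n_2$ atoms of $G_2$ thus gives each chosen atom of $G_a$ the coefficient
\begin{equation*}
h_a(n_a)=\frac{K}{4(n_a-1+1/\tau_a)} .
\end{equation*}
Both functions are decreasing, and $h_1(n)>h_2(n)$.

Initially $c_1=5$ and $c_2=15/4$, and the correct atoms have correlation at most $51/16<15/4$. Both algorithms therefore begin by selecting atoms of $G_1$ only. Their first estimate has $K'$ equal nonzero entries on $G_1$, with common value $h\in\{h_1(K'),h_1(2K')\}$.

For any estimate of this form we have $c_2=15/4$, and
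\begin{equation*}
c_1=5-\tau_1K'h\le5-\frac{5K'}{2K'+K/20}<3,\qquad c_1-(1-\tau_1)h\ge0 .
\end{equation*}
The second inequality holds because $h\le h_1(K')$. So the atoms of $G_2$ have strictly larger correlation than all others, and the next selection lies in $G_2$.

The least squares fit then gives the old atoms the coefficient $h_1(K')$, and the new atoms a coefficient of at most $h_2(K')<h_1(K')$. Pruning retains the old atoms, and the new estimate has the same form as before. By induction, no atom of $T$ is ever selected. \hfill$\square$

\end{document}
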